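\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\title{Sequence convergence of inexact nonconvex and nonsmooth algorithms without summability of the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inexact descent algorithms on a semi-algebraic function are known to converge when the noise is $\mathcal O(k^{-\alpha})$ with $\alpha>1$. We show that for typical noise no summability is needed. We first identify the motion produced by non-summable noise: the iterates slide along the critical set and obey an equation driven by the accumulated noise, however degenerate or nonsmooth the objective is. It follows that every bounded sequence of iterates converges if the noise has a mean direction outside a lower-dimensional cone. For noise $\eta_k\xi^k$, with $\xi^k$ i.i.d., sub-Gaussian and of generic mean, the exact condition on the decay is $\eta_k\log k\to0$. The results apply to the unmodified proximal gradient, DC, PALM, reweighted and ADMM iterations. We also give one random noise, the same for all problems, under which bounded proximal gradient iterates converge almost surely to a local minimizer. The proofs use Thom's regularity condition, and the convergence theorem is false for general Kurdyka--{\L}ojasiewicz functions.
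\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}
\min_{x\in\R^N}F(x),
\end{equation}
where $F$ is proper, closed and semi-algebraic, but need not be convex or smooth. For most descent algorithms it is easy to see that the cluster points of the iterates are critical. The harder question is whether the sequence $(x^k)_{k\ge0}$ itself converges. Attouch, Bolte and Svaiter \cite{ABS} proved that bounded iterates do converge under a sufficient descent condition, a relative error condition and a continuity condition. Sun, Jiang, Cheng and Zhu \cite{SJCZ} extended this to algorithms corrupted by a noise $e^k$ that is not controlled by the length of the step. Their theorem requires $\|e^k\|=\mathcal O(k^{-\alpha})$ with $\alpha>1$. This paper is about what happens when the noise decays more slowly.

\subsection{Motivation: noise that is not summable}
The basic example is the inexact proximal gradient algorithm for $F=f+g$,
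\begin{equation}\label{pg}
x^{k+1}\in\prox_{hg}\big(x^k-h\nabla f(x^k)+e^k\big).
\end{equation}
In \cite{SJCZ} the need for summability is illustrated by $F\equiv0$ and $e^k=\eta_k>0$. In that example the iterates go to infinity. Bounded iterates can fail to converge as well. If $F$ is the indicator of the closed unit ball $\mathbb B$, then \eqref{pg} reads
\begin{equation}\label{ball}
x^{k+1}=\mathrm{Proj}_{\mathbb B}(x^k+e^k),
\end{equation}
and a non-summable noise whose direction keeps turning can drag $x^k$ around forever. So a bound on the length of the noise cannot be enough.

Such a noise is rather special. Errors coming from a fixed mechanism of increasing accuracy are more naturally modelled as $e^k=\eta_k\xi^k$, where $\eta_k$ decreases to zero and $\xi^k$ fluctuates around some mean $v$. We prove that for almost every $v$, however small compared with the fluctuations, bounded iterates then converge. In particular, every exponent $\alpha>0$ is admissible. The systematic part of the noise pushes the iterates along the critical set to one of finitely many points and keeps them there.

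\subsection{Convergence framework, noise assumption and proof}
To see the direction of the noise, we state the relative error condition for vectors. The data are $F$, a matrix $G\in\R^{N\times n}$, a locally Lipschitz map $\Psi:\R^N\to\R^q$ and a continuous map $B:\R^N\to\R^{N\times q}$. The noise $e^k$ lies in $\R^n$. Write
\[
d_k:=\|x^{k+1}-x^k\|,\qquad \varepsilon_k:=(\|e^k\|^2+\|e^{k-1}\|^2)^{1/2}.
\]
We call $(x^k)$ a \emph{run} if $F(x^k)$ is finite for $k\geq1$ and the following conditions hold for $k\ge1$.
\begin{itemize}
\item[(H1)] $F(x^k)-F(x^{k+1})\ge a\,d_k^2-b\,\varepsilon_k^2$, with constants $a,b>0$.
\item[(H2)] There is $w^k\in\partial F(x^{k+1})$ such that
\[
\big\|w^k+B(x^k)\big(\Psi(x^{k+1})-\Psi(x^k)\big)-Ge^k\big\|\le\omega(d_k+\|e^k\|),
\]
where $\omega:\R_+\to\R_+$ is nondecreasing and $\omega(s)=o(s)$ as $s\to0$.
\item[(H3)] If a subsequence $x^{k_j}$ tends to $\hat x$, then $F(x^{k_j})\to F(\hat x)<+\infty$.
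\end{itemize}
The data are always assumed to satisfy one more condition.
\begin{itemize}
\item[(H4)] $G^\top$ is injective on $\crit F$. Along every Lipschitz curve $x(t)$ in $\crit F$ we have $\langle B(x)\frac{d}{dt}\Psi(x),\dot x\rangle>0$ for almost every $t$ with $\dot x(t)\ne0$.
\end{itemize}
Conditions (H1) and (H3) are taken from \cite{SJCZ}. For a bounded run with bounded noise, (H2) implies the relative error condition of that paper,
\begin{equation}\label{rel}
\|w^k\|\le C(d_k+\|e^k\|).
\end{equation}
For \eqref{pg} one takes $B=I$, $\Psi(x)=x/h-\nabla f(x)$, $G=I/h$ and $\omega=0$.

Throughout, $(\eta_k)$ is positive, nonincreasing and tends to zero. When $\sum_k\eta_k=\infty$ we use the slow time $t_k:=\sum_{i<k}\eta_i$. A \emph{window} is a range of indices $[m,l)$ with $t_l-t_m\le1$. In estimates on windows, $o(1)$ tends to zero as $m\to\infty$, uniformly in $l$.

\begin{definition}\label{size}
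Let $\sum_k\eta_k=\infty$. The noise has \emph{size} $(\eta_k)$ if $e^k\to0$ and, on windows,
\begin{equation}\label{N1}
\sum_{k\in[m,l)\setminus J}\frac{\|e^k\|^2}{\eta_k}\le C(t_l-t_m)+o(1),
\end{equation}
where $J$ is a set of exceptional indices with a uniformly bounded number of elements in each window. The noise has \emph{mean} $v$ if, in addition,
\begin{equation}\label{N2}
\sum_{k\in[m,l)}e^k=(t_l-t_m)v+o(1).
\end{equation}
\end{definition}

These conditions are deterministic, and the noise may depend on the iterates. Every noise with $\|e^k\|=\mathcal O(\eta_k)$ has size $(\eta_k)$. If $e^k=\eta_k\xi^k$ and the partial sums of $\xi^k-v$ are bounded, as for a periodic error of average $v$, then Abel summation gives \eqref{N2}, however slowly $\eta_k$ decays.

The proof has three steps. A new Lyapunov function shows that the iterates have bounded speed in the slow time. Thom's condition shows that the subgradients near the critical set are almost normal to it, even when they are very small. They therefore drop out of the tangential motion, which is driven by the noise alone. Finally, $\langle Gv,x\rangle$ increases along this motion, which for generic $v$ has finitely many rest points.

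\subsection{Related work}
Absolute errors are treated under the Kurdyka--{\L}ojasiewicz (K{\L}) property in \cite{FGP,SJCZ,QMLM}, and the auxiliary function of \cite{SJCZ} appears again in the recent paper \cite{XLP}. For a constant step size, the conditions in \cite{FGP,SJCZ,QMLM} all imply that the errors are summable. Summability can be avoided if the algorithm controls its own accuracy \cite{ABS,KMT}. For centered stochastic errors, convergence of the iterates is known when the step sizes decay fast enough \cite{Tadic,DK}. For errors that do not vanish, the iterates approach a neighborhood of the critical set \cite{TD,BLMP}. We know of no earlier convergence theorem for fluctuating, slowly decaying noise that covers all semi-algebraic functions.

Several ideas used here come from elsewhere. A fixed generic linear perturbation of a semi-algebraic function has finitely many critical points \cite{DIL}. Our perturbation vanishes, so the limit solves the original problem, and it may be dominated by the fluctuations at every step. For convex problems, a slowly vanishing regularization is known to select a solution \cite{Xu,Cabot}. The motion caused by small noise along a smooth, normally attracting manifold of equilibria is described in \cite{Katz}. Theorem~\ref{slow} is a deterministic first-order counterpart for arbitrary semi-algebraic critical sets. Condition \eqref{N2}, the use of interpolated limits, the level-crossing argument and the rate $o(1/\log k)$ belong to the ODE method \cite{KC,Benaim,BHS,DDKL}. That method uses the step sizes as its clock and leads to the subgradient flow. We use the noise level as the clock, and the subgradient flow becomes infinitely fast.

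Noise is known to avoid strict saddle points \cite{Pem,DDJ}. Degenerate saddles are studied in dimension one in \cite{Kara}, and \cite{Li} shows that stochastic subgradient iterates can converge to a non-minimizing point for an open set of linear perturbations.

\subsection{Contribution and organization}
Theorem~\ref{slow} describes the limiting motion for any noise of non-summable size. Theorem~\ref{main} proves sequence convergence when the noise has a generic direction. Theorem~\ref{iff} shows that, for noise whose averages do not vanish, having a direction is also necessary. Theorem~\ref{iid} gives the exact decay condition $\eta_k\log k\to0$ for independent noise. Theorem~\ref{locmin} gives a problem-independent noise that leads to a local minimizer, with no assumption on the saddle points.

Section 2 collects the geometric tools and Section 3 contains the convergence analysis. Section 4 treats the five algorithms considered in \cite{SJCZ} and proves Theorem~\ref{locmin}. Section 5 lists what remains open.

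\section{Preliminaries}
\subsection{Subdifferential}
We write $\hat\partial F$ for the Fr\'echet subdifferential and $\partial F$ for the limiting subdifferential \cite{RW}. Thus $w\in\partial F(x)$ if there are $x_i\to x$ with $F(x_i)\to F(x)$ and $w_i\in\hat\partial F(x_i)$ with $w_i\to w$. The graph of $\partial F$ is closed under the same kind of convergence. We put $\crit F:=\{x:0\in\partial F(x)\}$. If $F$ is constant on a $C^1$ manifold through $x$, then by definition every element of $\hat\partial F(x)$ is normal to that manifold. The letters $C$ and $c$ denote positive constants that may change from line to line.

\subsection{Semi-algebraic functions and Thom's condition}
We use the following standard facts \cite{DM}. A semi-algebraic set is a finite union of connected $C^1$ manifolds. In a semi-algebraic family of sets, the parameters with infinite fiber form a semi-algebraic set, and nonempty fibers admit a semi-algebraic selection. A semi-algebraic map on an open set is $C^1$ on a dense open subset. Near $0^+$, a semi-algebraic function of one variable is either zero or equivalent to a multiple of a power.

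\begin{lemma}[\cite{BDLS}]\label{KL}
A proper closed semi-algebraic function $F$ takes finitely many values on $\crit F$. For every $F^*\in\R$ and every bounded set $\Omega$ there are $\theta\in(0,1)$ and $C,\delta>0$ such that
\[
|F(x)-F^*|^\theta\le C\|w\|\qquad\text{whenever } x\in\Omega,\ |F(x)-F^*|<\delta,\ w\in\partial F(x).
\]
\end{lemma}

This inequality controls the length of the subgradients. Their direction is controlled by the existence theorem for Thom stratifications \cite{Hir,KP,Loi}, which we use in the following form.

\begin{quote}
Let $p$ be a polynomial on $\R^m$ and let $A_1,\dots,A_r\subset\R^m$ be semi-algebraic. There is a finite partition of $\R^m$ into semi-algebraic $C^1$ submanifolds, called strata, such that each $A_i$ is a union of strata, $p$ has constant rank on each stratum, and the following holds. If points $q_i$ of a stratum $\Sigma$ tend to a point $q$ of a stratum $\Sigma'$, and $\ker d(p|_\Sigma)(q_i)$ tends to a subspace $T$, then $T\supset\ker d(p|_{\Sigma'})(q)$.
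\end{quote}

\begin{lemma}\label{thom}
The set $\crit F$ has a finite partition into semi-algebraic $C^1$ manifolds with the following property. Let $T_z$ be the tangent space at $z\in\crit F$ of the manifold containing $z$, and let $P_z$ be the orthogonal projection onto $T_z$. For every $z\in\crit F$ and $\epsilon>0$ there is $\delta>0$ such that
\begin{equation}\label{af}
\|P_zw\|\le\epsilon\|w\|\qquad\text{whenever } w\in\partial F(y),\ \|y-z\|+|F(y)-F(z)|<\delta.
\end{equation}
\end{lemma}
\begin{proof}
Apply the theorem above in $\R^{N+1}$, with $p$ the last coordinate. As the sets $A_i$, take the graph of $F$ and the sets $(\crit F\cap\{F=s\})\times\{s\}$, where $s$ ranges over the finitely many critical values. The strata inside the latter sets give a partition of $\crit F$.

Suppose that \eqref{af} fails for Fr\'echet subgradients. Then there are $(y_i,F(y_i))\to(z,F(z))$ and nonzero $w_i\in\hat\partial F(y_i)$ with $w_i/\|w_i\|\to w$ and $P_zw\neq0$. We may assume that all $(y_i,F(y_i))$ lie in one stratum $\Sigma$ of the graph. Since $p$ has constant rank on $\Sigma$, the set $L_i:=\{y:(y,F(y_i))\in\Sigma\}$ is a $C^1$ manifold. The function $F$ is constant on it, so $w_i\perp T_{y_i}L_i$. Along a subsequence, $T_{y_i}L_i$ converges to a subspace, and this subspace contains $T_z$. Hence $w\perp T_z$, a contradiction. The inequality passes to limiting subgradients because the condition on $(y,F(y))$ is open.
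\end{proof}

Fix any partition with this property, and define
\[
Z(v):=\{z\in\crit F: P_zGv=0\},\qquad v\in\R^n.
\]
We call $v$ \emph{regular} if $v\ne0$ and $Z(v)$ is finite. For the indicator of $\mathbb B$ and $G=I$, the open ball and the sphere form such a partition, and every $v\neq 0$ is regular.

\begin{lemma}\label{generic}
For every $v$, the function $\langle Gv,\cdot\rangle$ takes finitely many values on $Z(v)$. The vectors that are not regular form a semi-algebraic cone of dimension less than $n$.
\end{lemma}
\begin{proof}
Split $Z(v)$ into finitely many connected $C^1$ manifolds, each inside one manifold of the partition. The derivative of $\langle Gv,\cdot\rangle$ vanishes on each of them, which proves the first claim.

The set of $v$ with $Z(v)$ infinite is a semi-algebraic cone. Suppose that it contains a nonempty open set. For $v$ in this set, the first claim gives distinct points $z_1(v),z_2(v)\in Z(v)$ with
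\[
\langle Gv,z_1(v)\rangle=\langle Gv,z_2(v)\rangle.
\]
Choose them semi-algebraically. On a smaller open set each $z_i$ is $C^1$ and stays in one manifold of the partition. Then $Gv$ is orthogonal to the range of $Dz_i(v)$, so the gradient of $v\mapsto\langle Gv,z_i(v)\rangle$ is $G^\top z_i(v)$. Differentiating the identity gives $G^\top z_1(v)=G^\top z_2(v)$, which contradicts (H4).
\end{proof}

\section{Convergence analysis}
\subsection{A bound on the length}
\begin{lemma}\label{values}
Let $(x^k)$ be a bounded run with $e^k\to0$. Then $F(x^k)$ has a finite limit $F^*$, $d_k\to0$, and every cluster point is a critical point with value $F^*$.
\end{lemma}
\begin{proof}
By (H3) the values $F(x^k)$ are bounded. Suppose that $\liminf F(x^k)<s<\limsup F(x^k)$. Then $F(x^k)\le s<F(x^{k+1})$ for infinitely many $k$. Along these indices (H1) gives $d_k\to0$ and $F(x^{k+1})\to s$, and \eqref{rel} gives $w^k\to0$. By (H3), $s$ is a critical value. There are only finitely many critical values, so $F(x^k)$ converges. Now (H1) gives $d_k\to0$, and the last claim follows from \eqref{rel} and (H3).
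\end{proof}

\begin{lemma}\label{lyap}
Under the assumptions of Lemma~\ref{values}, there is a sequence $V_k\to0$ such that, for all large $k$,
\begin{equation}\label{step}
d_k\le V_k-V_{k+1}+Cq_k,\qquad q_k:=\eta_{k-1}+\frac{\varepsilon_k^2}{\eta_{k-1}}.
\end{equation}
\end{lemma}
\begin{proof}
Put $F_k:=F(x^k)-F^*$, and note that $q_k\ge2\varepsilon_k$. By Lemma~\ref{KL} and \eqref{rel}, for large $k$ we have $|F_k|\le1$ and
\begin{equation}\label{klk}
\max\{|F_k|,|F_{k+1}|\}^\theta+\eta_{k-1}\le C(d_k+d_{k-1}+q_k).
\end{equation}
We regularize the K{\L} desingularizing function at the level of the noise:
\[
\varphi_k(s):=\int_0^s\frac{dr}{|r|^\theta+\eta_{k-1}},\qquad D_k:=\varphi_k(F_k)-\varphi_k(F_{k+1}).
\]
If $ad_k^2>2b\varepsilon_k^2$, then $F_k-F_{k+1}\ge ad_k^2/2$. By \eqref{klk} and the inequality $d^2/u\ge d-u/4$, there is a constant $C_1$ with
\[
C_1D_k\ge\frac{d_k^2}{d_k+d_{k-1}+q_k}\ge\frac{3d_k-d_{k-1}-q_k}{4}.
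\]
If $ad_k^2\le2b\varepsilon_k^2$, then $d_k\le Cq_k$. Also $D_k\ge-bq_k$, because $F_{k+1}-F_k\le b\varepsilon_k^2$ and $0<\varphi_k'\le1/\eta_{k-1}$. So in both cases
\begin{equation}\label{both}
3d_k-d_{k-1}\le4C_1D_k+Cq_k.
\end{equation}
Define the Lyapunov sequence
\[
U_k:=\varphi_k(F_k)+\frac1{1-\theta}-\varphi_k(1).
\]
It tends to zero, since $|\varphi_k(F_k)|\le|F_k|^{1-\theta}/(1-\theta)$ and $\varphi_k(1)\to1/(1-\theta)$. As $\eta_k$ is nonincreasing, $\varphi_{k+1}-\varphi_k$ is a nondecreasing function. Its value at $F_{k+1}$ is therefore at most its value at $1$, which means that $D_k\le U_k-U_{k+1}$. Now \eqref{both} gives \eqref{step} with $V_k:=d_{k-1}/2+2C_1U_k$.
\end{proof}

If $\sum_kq_k<\infty$, the run has finite length. This recovers the range $\alpha>1$ of \cite{SJCZ} for our runs. In the non-summable case we obtain a bound on the speed.

\begin{lemma}\label{speed}
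Let $(x^k)$ be a bounded run whose noise has size $(\eta_k)$. Then, on windows,
\begin{equation}\label{len}
\sum_{k\in[m,l)}\big(d_k+\|e^k\|+\|w^k\|\big)\le C(t_l-t_m)+o(1).
\end{equation}
\end{lemma}
\begin{proof}
A window contains boundedly many indices $k$ with $k=m$, $k\in J$ or $k-1\in J$. For these we use $\|e^k\|=o(1)$ and $d_k=V_k-V_{k+1}+o(1)$. For the others we use \eqref{step} and
\[
\|e^k\|\le q_k\le\eta_{k-1}+\frac{\|e^k\|^2}{\eta_k}+\frac{\|e^{k-1}\|^2}{\eta_{k-1}}.
\]
Summing and applying \eqref{N1} and \eqref{rel} gives the result.
\end{proof}

\subsection{The slow motion and the convergence result}
Let $X$ and $E$ be the piecewise affine functions with $X(t_k)=x^k$ and $E(t_k)=\sum_{i<k}e^i$. For $s_j\to\infty$, consider the shifted functions
\[
t\longmapsto\big(X(s_j+t),\;E(s_j+t)-E(s_j)\big),\qquad t\in[0,1].
\]
By Lemma~\ref{speed} and the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a Lipschitz function $(x,\bar E)$. We call $(x,\bar E)$ a \emph{limit pair} and $\bar E$ a \emph{limit path}. The set of limit paths depends only on the noise and on $(\eta_k)$.

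\begin{theorem}[Slow motion]\label{slow}
Let $(x^k)$ be a bounded run whose noise has size $(\eta_k)$, and let $(x,\bar E)$ be a limit pair. Then $x(t)\in\crit F$ for all $t$. For almost every $t$,
\begin{equation}\label{ode}
\dot x(t)\in T_{x(t)},\qquad P_{x(t)}\Big(B(x(t))\tfrac{d}{dt}\Psi(x(t))-G\tfrac{d}{dt}\bar E(t)\Big)=0.
\end{equation}
\end{theorem}
\begin{proof}
Each $x(t)$ is a cluster point, so it is critical and $F(x(t))=F^*$. For each manifold $M$ of the partition, the set $\{t:x(t)\in M\}$ has at most countably many isolated points. At its other points the derivative $\dot x(t)$, if it exists, is a limit of rescaled secants of $M$. This proves the first relation.

Fix $t<1$ at which $\Psi\circ x$ and $\bar E$ are differentiable. Put $z:=x(t)$ and fix $\epsilon>0$. For $r>0$, consider the steps $k$ with $[t_k,t_{k+1}]\subset[s_j+t,s_j+t+r]$. If $r$ is small and then $j$ is large, $x^k$ and $x^{k+1}$ are close to $z$, and $F(x^{k+1})$ is close to $F(z)$, for all these $k$. Hence Lemmas~\ref{thom} and \ref{values} give
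\[
\|P_zw^k\|\le\epsilon\|w^k\|,\qquad\|B(x^k)-B(z)\|\le\epsilon,\qquad\omega(d_k+\|e^k\|)\le\epsilon(d_k+\|e^k\|).
\]
By (H2) and the local Lipschitz continuity of $\Psi$,
\[
\big\|P_z\big(B(z)(\Psi(x^{k+1})-\Psi(x^k))-Ge^k\big)\big\|\le C\epsilon\,(d_k+\|e^k\|+\|w^k\|).
\]
Sum over these steps, apply \eqref{len} and let $j\to\infty$. We obtain
\[
\big\|P_z\big(B(z)(\Psi(x(t+r))-\Psi(x(t)))-G(\bar E(t+r)-\bar E(t))\big)\big\|\le C\epsilon r,
\]
with $C$ independent of $\epsilon$ and $r$. Divide by $r$, let $r\to0$, and then let $\epsilon\to0$.
\end{proof}

For the proximal point algorithm, \eqref{ode} reads $\dot x=P_x\frac{d}{dt}\bar E$. The objective enters only through its partitioned critical set.

\begin{definition}
A noise of size $(\eta_k)$ is \emph{persistent} if no limit path is constant on an interval of positive length. It has \emph{direction} $v\ne0$ if every limit path has the form $\bar E(t)=\Lambda(t)v$ with $\Lambda$ strictly increasing.
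\end{definition}

A noise with mean $v\neq0$ has direction $v$, with $\Lambda(t)=t$.

\begin{theorem}[Convergence result]\label{main}
Let $F$ be proper, closed and semi-algebraic, and let $(x^k)$ be a bounded run whose noise has direction $v$. Then all cluster points lie in $Z(v)$. If $v$ is regular, which holds outside a semi-algebraic cone of dimension less than $n$, then $(x^k)$ converges to a critical point of $F$. The limit belongs to the finite set $Z(v)$.
\end{theorem}
\begin{proof}
Let $(x,\Lambda v)$ be a limit pair. Taking the scalar product of \eqref{ode} with $\dot x\in T_x$ gives
\[
\dot\Lambda\,\langle Gv,\dot x\rangle=\big\langle B(x)\tfrac{d}{dt}\Psi(x),\dot x\big\rangle\qquad\text{a.e.}
\]
Since $\dot\Lambda\ge0$, (H4) shows that $\langle Gv,\dot x\rangle>0$ for almost every $t$ with $\dot x\ne0$. If $x$ is a constant $z$, then \eqref{ode} gives $\dot\Lambda P_zGv=0$ almost everywhere, so $z\in Z(v)$. Thus every limit pair satisfies
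\begin{equation}\label{alt}
\langle Gv,x(1)\rangle>\langle Gv,x(0)\rangle\qquad\text{or}\qquad x\equiv z\in Z(v).
\end{equation}

Put $\ell_j:=\langle Gv,X(j)\rangle$ for $j\in\mathbb N$, and suppose that $(\ell_j)$ does not converge. By Lemma~\ref{generic} there is a number $s$ strictly between its lower and upper limits that is not a value of $\langle Gv,\cdot\rangle$ on $Z(v)$. We have $\ell_j\ge s>\ell_{j+1}$ for infinitely many $j$. A limit pair along these shifts satisfies $\langle Gv,x(0)\rangle\ge s\ge\langle Gv,x(1)\rangle$. By \eqref{alt}, $x\equiv z\in Z(v)$ and $\langle Gv,z\rangle=s$, a contradiction.

So $(\ell_j)$ converges, and by \eqref{alt} every limit pair along integer shifts has $x\equiv z\in Z(v)$. Every cluster point of $(x^k)$ lies on such a curve $x$, hence in $Z(v)$. The cluster set is connected, because the run is bounded and $d_k\to0$. If $Z(v)$ is finite, the cluster set is a single point.
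\end{proof}

\begin{remark}
Boundedness cannot be dropped, as the example $F\equiv0$ shows. It is automatic if the domain of $F$ is bounded. It also holds if $F$ is coercive, \eqref{rel} is valid with a global constant, and $\dist(0,\partial F(x))\ge c$ whenever $F(x)$ exceeds some level $F_0$. Indeed, $w^k\to0$ along the steps at which $F$ increases, so $F(x^{k+1})\le\max\{F(x^k),F_0\}$ for large $k$.
\end{remark}

\subsection{Exact conditions on the noise}
Iteration \eqref{ball} belongs to the framework by Section~\ref{secpg}. It gives converses to Theorem~\ref{main}.

\begin{lemma}\label{balllem}
If a sequence generated by \eqref{ball} converges to $z$, then, as $m\to\infty$ and uniformly in $l>m$,
\[
\dist\Big(\sum_{k\in[m,l)}e^k,\;\R_+z\Big)\le o(1)\Big(1+\sum_{k\in[m,l)}\|e^k\|\Big).
\]
\end{lemma}
\begin{proof}
For $k\ge1$ we have $e^k=x^{k+1}-x^k+\lambda_kx^{k+1}$, where $\lambda_k:=\max\{\|x^k+e^k\|-1,0\}$ lies in $[0,\|e^k\|]$. Sum over $k$ and use $x^k\to z$.
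\end{proof}

\begin{theorem}\label{iff}
For a persistent noise $(e^k)$ in $\R^n$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] The noise has a direction.
\item[(ii)] For all data of the framework and almost every orthogonal matrix $O$, every bounded run with noise $(Oe^k)$ converges.
\item[(iii)] Iteration \eqref{ball} converges from some starting point.
\end{enumerate}
\end{theorem}
\begin{proof}
If $v$ is a direction of $(e^k)$, then $Ov$ is a direction of $(Oe^k)$. It is regular for almost every $O$ by Lemma~\ref{generic}, so Theorem~\ref{main} gives (ii). Since $\mathbb B$ is invariant under $O$, (ii) implies (iii). If \eqref{ball} converges to $z$, then Lemmas~\ref{balllem} and \ref{speed} show that the increments of every limit path lie in $\R_+z$. By persistence, $z\ne0$ and the noise has direction $z$.
\end{proof}

\begin{theorem}[Independent noise]\label{iid}
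Let $e^k=\eta_k\xi^k$, where the $\xi^k$ are i.i.d.\ with mean $v$, and $\mathbb E\exp(c\|\xi^k\|^2)<\infty$ for some $c>0$.
\begin{enumerate}
\item[(a)] If $\eta_k\log k\to0$, the following holds with probability one. For all data for which $v$ is regular, every bounded run converges to a critical point.
\item[(b)] If $\eta_k\log k\not\to0$ and the law of $\xi^k$ is not carried by a ray $\R_+z$, then with probability one iteration \eqref{ball} converges from no starting point.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $\sum_k\eta_k<\infty$, then $\sum_k\eta_k\|\xi^k\|^2<\infty$ almost surely. So $e^k\to0$ and $\sum_kq_k<\infty$, and Lemmas~\ref{values} and \ref{lyap} apply.

Now let $\sum_k\eta_k=\infty$. Let $\zeta_k$ be a coordinate of $\pm(\xi^k-v)$, or $\|\xi^k\|^2-\mathbb E\|\xi^k\|^2$. For small $s>0$ we have $\mathbb Ee^{s\zeta_k}\le e^{Cs^2}$. On a window, $\sum\eta_k^2\le\eta_m$. Doob's inequality, applied to $\exp(s\eta_m^{-1}\sum\eta_k\zeta_k)$, therefore gives
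\[
\mathbb P\Big(\max_{l:\,t_l-t_m\le1}\ \sum_{k\in[m,l)}\eta_k\zeta_k>\epsilon\Big)\le\exp\Big(\frac{Cs^2-s\epsilon}{\eta_m}\Big).
\]
For $s<\epsilon/C$ this is summable in $m$, because $\eta_m\log m\to0$. By the Borel--Cantelli lemma, \eqref{N1} with $J=\emptyset$ and \eqref{N2} hold almost surely. Windows of one step show that $e^k\to0$. So the noise has mean $v$, and Theorem~\ref{main} applies.

(b) Fix $u$ in the support of $\xi^k$ and $\epsilon>0$. Choose $\delta>0$ so small that $n_K:=\lfloor\delta\log K\rfloor$ satisfies $\mathbb P(\|\xi^k-u\|\le\epsilon)^{n_K}\ge K^{-1/2}$. For large $K$, the range $[K/2,K]$ contains at least $K/(3n_K)$ disjoint blocks of length $n_K$. The probability that none of them has $\|\xi^k-u\|\le\epsilon$ throughout is at most $\exp(-\sqrt K/(3n_K))$. So almost surely such a block exists for all large $K$.

For infinitely many $K$ we have $\eta_K\ge c/\log K$, and then the sum of $\eta_k$ over the block is at least $c\delta/2$. If \eqref{ball} converges to $z$, apply Lemma~\ref{balllem} to these blocks and divide by this sum. We get $\dist(u,\R_+z)\le\epsilon$. Almost surely this holds for all rational $\epsilon$ and a countable dense set of $u$. The support then lies in $\R_+z$, contrary to the assumption.
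\end{proof}

The last two examples show that neither the regularity of $v$ nor semi-algebraicity can be removed.

\begin{example}
Let $F$ be the indicator of $[-1,1]^2$, let $\eta_k=(k+1)^{-1/2}$, and let $\xi^k=(1,\sigma_k)$ with independent fair signs $\sigma_k$. Suppose that the second coordinate $y_k$ of the projection iteration has a limit smaller than $1$. Then $y_l-y_m\ge\sum_{k\in[m,l)}\eta_k\sigma_k$ for large $m$, and the right side is almost surely unbounded above. A limit larger than $-1$ is excluded in the same way.
\end{example}

\begin{example}
Let $F$ be the indicator of the compact set
\[
A:=([0,1]\times\{0\})\cup\{(m2^{-j},2^{-j}):j\ge0,\ 0\le m\le2^j\}.
\]
This function is K{\L}, since it is constant on its domain. Let $\eta_k=(k+1)^{-1/2}$ and take any $v$ with $\|v\|\le1/8$. At the step $k=i^2$, $i\ge1$, choose $e^k$ so that $x^k+e^k$ is a point of $A$ in the row with $1/i\le2^{-j}<2/i$, shifted horizontally by $\pm2^{-j}$ from $x^k$. At all other steps take $e^k=\eta_kv$, and start from $(0,1)$. These other steps leave the projection iteration at rest, because a point of row $j$ is at distance $2^{-j-1}$ from the rest of $A$. We have $\|e^k\|=\mathcal O(\eta_k)$, and each late window contains at most one square, so the noise has mean $v$. Since $\sum1/i=\infty$, the signs can be chosen so that the iterates sweep $[0,1]$ infinitely often. Thus Theorem~\ref{main} fails for this function in every direction.
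\end{example}

\section{Applications to several nonconvex algorithms}
We now verify (H1)--(H4) for the algorithms of \cite{SJCZ}, with the noise placed as in that paper. All functions in this section are proper, closed and semi-algebraic. We write
\[
\prox_g(u):=\arg\min_y\big\{g(y)+\tfrac12\|y-u\|^2\big\},
\]
and any element of this set may be selected. The following lemma gives (H3) for bounded iterates and bounded noise in Sections 4.1, 4.2 and 4.4. In Section 4.3 the objective is continuous.

\begin{lemma}\label{cont}
If $x_i\in\prox_g(u_i)$, $(u_i)$ is bounded and $x_i\to x$, then $g(x_i)\to g(x)<+\infty$.
\end{lemma}
\begin{proof}
Comparing $x_i$ with a fixed point of the domain shows that $g(x_i)$ is bounded above. Comparing it with $x$ gives $\limsup g(x_i)\le g(x)$. Closedness gives $g(x)\le\liminf g(x_i)$.
\end{proof}

Each of Propositions~\ref{ppg}--\ref{padmm} follows from Theorem~\ref{main} once the conditions are checked. Theorem~\ref{iid}(a) then applies to the same algorithm.

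\subsection{Inexact proximal gradient and DC algorithms}\label{secpg}
Let $F=f+g$, where $\nabla f$ is Lipschitz and $\frac L2\|\cdot\|^2-f$ is convex. This includes the DC algorithm for $f_1+g-f_2$, where $f_1,f_2$ have Lipschitz gradients and $f_2$ is convex. In that case $f=f_1-f_2$, and $L$ is the Lipschitz constant of $\nabla f_1$ alone.

\begin{proposition}\label{ppg}
Let $0<h<1/L$. If the noise has a regular direction, every bounded sequence generated by \eqref{pg} converges to a critical point of $F$. The set of regular directions depends only on $F$.
\end{proposition}
\begin{proof}
Let $x^+\in\prox_{hg}(x-h\nabla f(x)+e)$. Compare $x^+$ with $x$ in the proximal problem, and add the quadratic upper bound for $f$. This gives
\begin{equation}\label{desc}
F(x^+)\le F(x)-\frac{1-hL}{2h}\|x^+-x\|^2+\frac1h\langle e,x^+-x\rangle.
\end{equation}
Young's inequality yields (H1). With $\Psi(x):=x/h-\nabla f(x)$, the optimality condition is
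\begin{equation}\label{sub}
w^k:=e^k/h-\big(\Psi(x^{k+1})-\Psi(x^k)\big)\in\partial F(x^{k+1}).
\end{equation}
This is (H2) with $B=I$ and $G=I/h$. The map $\Psi$ is strongly monotone, so (H4) holds.
\end{proof}

\subsection{Inexact proximal alternating linearized minimization algorithm}
Let $x=(y,z)$ and $F(x)=f(y)+H(y,z)+g(z)$, where $H$ is $C^2$ and $\|\nabla^2H\|\le L$. With $e^k=(e_1^k,e_2^k)$, the inexact form of PALM \cite{BST} is
\begin{equation}\label{palm}
\begin{aligned}
y^{k+1}&\in\prox_{h_1f}\big(y^k-h_1\nabla_yH(y^k,z^k)+e_1^k\big),\\
z^{k+1}&\in\prox_{h_2g}\big(z^k-h_2\nabla_zH(y^{k+1},z^k)+e_2^k\big).
\end{aligned}
\end{equation}

\begin{proposition}
Let $0<h_1,h_2<1/L$ and $G:=\mathrm{diag}(I/h_1,I/h_2)$. If the noise has a regular direction, every bounded sequence generated by \eqref{palm} converges to a critical point of $F$.
\end{proposition}
\begin{proof}
Applying \eqref{desc} to each block gives (H1). The optimality conditions show that $\partial F(x^{k+1})$ contains
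\[
w^k:=G\big(e^k-(x^{k+1}-x^k)\big)+\begin{pmatrix}\nabla_yH(x^{k+1})-\nabla_yH(x^k)\\ \nabla_zH(x^{k+1})-\nabla_zH(y^{k+1},z^k)\end{pmatrix}.
\]
The Hessian of $H$ is uniformly continuous on bounded sets, so (H2) holds with $\Psi(x)=x$ and
\[
B:=G-\begin{pmatrix}H_{yy}&H_{yz}\\0&H_{zz}\end{pmatrix}.
\]
The symmetric part of the last matrix is the average of $\nabla^2H$ and its block diagonal, so its norm is at most $L$. This gives (H4).
\end{proof}

\subsection{Inexact proximal reweighted algorithm}
Let $F(x)=f(x)+\sum_{i=1}^N\phi(g(x_i))$. Here $\nabla f$ is $L$-Lipschitz, $g:\R\to\R$ is convex, and $\phi$ is concave with a positive Lipschitz derivative on the range of $g$. With the weights $\pi_i(x):=\phi'(g(x_i))$, the algorithm is
\begin{equation}\label{rew}
x_i^{k+1}=\prox_{h\pi_i(x^k)g}\big(x_i^k-h\nabla_if(x^k)+e_i^k\big),\qquad i=1,\dots,N.
\end{equation}

\begin{proposition}
Let $0<h<1/L$ and $G:=I/h$. If the noise has a regular direction, every bounded sequence generated by \eqref{rew} converges to a critical point of $F$.
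\end{proposition}
\begin{proof}
By concavity, $f(x)+\sum_i\pi_i(x^k)g(x_i)$ plus a constant majorizes $F$ and agrees with it at $x^k$. Applying \eqref{desc} to this function gives (H1). By optimality,
\[
s_i:=\frac{e_i^k-(x_i^{k+1}-x_i^k)-h\nabla_if(x^k)}{h\pi_i(x^k)}\in\partial g(x_i^{k+1}).
\]
So $w_i^k:=\nabla_if(x^{k+1})+\pi_i(x^{k+1})s_i$ defines an element of $\partial F(x^{k+1})$. It equals the expression in \eqref{sub} plus the vector with entries $s_i(\pi_i(x^{k+1})-\pi_i(x^k))$. Since $s_i=-\nabla_if(x^k)/\pi_i(x^k)+\mathcal O(d_k+\|e^k\|)$, condition (H2) holds with $\omega(s)=Cs^2$ and
\[
\Psi(x):=\begin{pmatrix}x/h-\nabla f(x)\\ \pi(x)\end{pmatrix},\qquad B(x):=\Big(I,\ \ \mathrm{diag}\big(\nabla_if(x)/\pi_i(x)\big)\Big).
\]
Let $x(t)$ be a Lipschitz curve in $\crit F$. The first block contributes at least $(1/h-L)\|\dot x\|^2$ to the scalar product in (H4). The second contributes the terms $(\nabla_if/\pi_i)\dot\pi_i\dot x_i$. For almost every $t$, either $\dot x_i=0$ or $g$ is differentiable at $x_i(t)$, because $g$ has only countably many kinks. In the second case criticality gives $\nabla_if/\pi_i=-g'(x_i)$. The term then equals $-\frac{d}{dt}\phi'(g(x_i))\cdot\frac{d}{dt}g(x_i)$, which is nonnegative since $\phi'$ is nonincreasing.
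\end{proof}

\subsection{Inexact nonconvex ADMM algorithm}
Consider $\min\{f(x)+g(y):x+y=0\}$, where $\nabla g$ is $L$-Lipschitz. The iteration is
\begin{equation}\label{admm}
\begin{aligned}
x^{k+1}&\in\prox_{f/(\rho+\beta)}\Big(\frac{\rho x^k-\beta y^k-\gamma^k}{\rho+\beta}+e_1^k\Big),\\
y^{k+1}&=\prox_{g/\beta}\big(-x^{k+1}-\gamma^k/\beta+e_2^k\big),\\
\gamma^{k+1}&=\gamma^k+\beta(x^{k+1}+y^{k+1}).
\end{aligned}
\end{equation}
We apply the framework to the triples $(x^k,y^k,\gamma^k)$, with
\[
F(x,y,\gamma):=f(x)+g(y)+\langle\gamma,x+y\rangle+\frac\beta2\|x+y\|^2,\qquad G(e_1,e_2):=\big((\rho+\beta)e_1,\beta e_2,0\big).
\]

\begin{proposition}\label{padmm}
Let $\rho>0$ and $\beta>2L$. If the noise $(e_1^k,e_2^k)$ has a regular direction, every bounded sequence generated by \eqref{admm} converges to a critical point of $F$.
\end{proposition}
\begin{proof}
Write $\Delta$ for the increment from $k$ to $k+1$. The point $x^{k+1}$ minimizes
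\[
F(\cdot,y^k,\gamma^k)+\frac\rho2\|\cdot-x^k\|^2-(\rho+\beta)\langle e_1^k,\cdot\rangle.
\]
The point $y^{k+1}$ minimizes the $(\beta-L)$-strongly convex function $F(x^{k+1},\cdot,\gamma^k)-\beta\langle e_2^k,\cdot\rangle$. Hence
\[
\Delta F\le-\frac\rho2\|\Delta x\|^2-\frac{\beta-L}2\|\Delta y\|^2+\frac{\|\Delta\gamma\|^2}\beta+(\rho+\beta)\langle e_1^k,\Delta x\rangle+\beta\langle e_2^k,\Delta y\rangle.
\]
Optimality of $y^{k+1}$ gives $\gamma^{k+1}=\beta e_2^k-\nabla g(y^{k+1})$, so $\|\Delta\gamma\|\le L\|\Delta y\|+\beta\|e_2^k-e_2^{k-1}\|$ for $k\ge1$. Since $(\beta-L)/2>L^2/\beta$, Young's inequality yields (H1).

The optimality conditions also show that the subdifferential of $F$ at the new point contains
\[
Ge^k-\big(\rho\Delta x-\beta\Delta y-\Delta\gamma,\ -\Delta\gamma,\ -\Delta\gamma/\beta\big).
\]
This is (H2) with $B=I$ and $\Psi(x,y,\gamma):=(\rho x-\beta y-\gamma,-\gamma,-\gamma/\beta)$. On $\crit F$ we have $y=-x$ and $\gamma=-\nabla g(y)$, so $G^\top$ is injective there. Along a Lipschitz curve in $\crit F$ we have $\dot y=-\dot x$ and $\|\dot\gamma\|\le L\|\dot x\|$. The scalar product in (H4) is therefore
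\[
(\rho+\beta)\|\dot x\|^2-\|\dot\gamma\|^2/\beta\ge(\rho+\beta-L^2/\beta)\|\dot x\|^2,
\]
which is positive whenever the curve has nonzero velocity.
\end{proof}

\subsection{Inexact proximal gradient algorithm and local minimizers}
We return to the setting of Section~\ref{secpg}. The exceptional set $J$ in Definition~\ref{size} leaves room for rare larger perturbations, which we call kicks. They do not affect convergence, and they can exclude every limit that is not a local minimizer. For $k\ge16$ put
\begin{equation}\label{univ}
e^k:=\eta_kv+r_k\chi_ku^k+\tilde e^k,\qquad\eta_k:=\frac1{\log k},\qquad r_k:=\frac1{\log\log k}.
\end{equation}
Here $u^k$ is uniform in $\mathbb B$, $\chi_k\in\{0,1\}$ equals $1$ with probability $1/k$, and all these variables are independent. The term $\tilde e^k$ is any further error with $\|\tilde e^k\|=\mathcal O(\eta_k^2)$, for instance $\mathcal O(k^{-\alpha})$ with some $\alpha>0$. We assume only that the iterates do not anticipate the kicks. That is, for some filtration $(\mathcal F_k)$, the point $x^k$ is $\mathcal F_k$-measurable, while $(\chi_k,u^k)$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$.

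\begin{theorem}\label{locmin}
Let $0<h<1/L$, let $v$ be regular, and let $(x^k)$ be generated by \eqref{pg} with the noise \eqref{univ}. Almost surely, if $(x^k)$ is bounded, then it converges to a local minimizer of $F$.
\end{theorem}

A Gaussian vector $v$, drawn once at the start, is almost surely regular. The noise can therefore be generated without any knowledge of $f$, $g$ or $h$.

\begin{proof}
\emph{Step 1: convergence.} The probability of a kick at $k$ and another one in $(k,k+\sqrt k]$ is at most $k^{-3/2}$. So almost surely this happens only finitely often. A window starting at $m$ has $\mathcal O(\log m)$ steps. Taking $J$ to be the set of kicks, we see that the noise has size $(\eta_k)$ and mean $v$. By Theorem~\ref{main}, a bounded run converges to a point of the finite set $Z(v)$.

Fix $z\in Z(v)$ that is not a local minimizer, and normalize $F(z)=0$. It remains to show that the event $\mathcal A:=\{x^k\to z\}$ has probability zero. On $\mathcal A$ we have $F(x^k)\to0$. Put $S(x):=x-h\nabla f(x)$, and call $k$ \emph{good} if $\|x^k-z\|\le r_k^2$.

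\emph{Step 2: many indices are good.} Choose $\delta>0$ so that $z$ is the only point of $Z(v)$ within distance $\delta$ of $z$. Let $Q$ be the set of $x$ with $\|x-z\|\le\delta$ that belong to $\prox_{hg}(u)$ for some $u$ with $\|u-S(z)\|\le1$. On $\mathcal A$, the iterates eventually lie in $Q$. Define the semi-algebraic function
\[
R(\eta):=\sup\big\{\|x-z\|:x\in Q,\ \dist(\eta v/h,\partial F(x))\le\eta^{3/2}\big\},
\]
with $\sup\emptyset=0$. A limit of such points $x$ as $\eta\to0$ is critical by Lemma~\ref{cont}, and it lies in $Z(v)$ by Lemma~\ref{thom}. So it equals $z$. Hence $R(\eta)\to0$, and $R(\eta)\le C\eta^\kappa$ for some $\kappa>0$.

Put $\hat e^k:=e^k-\eta_kv$. By \eqref{desc} and Young's inequality,
\[
\frac{1-hL}{4h}d_k^2\le F(x^k)-F(x^{k+1})+\frac{\eta_k}h\langle v,x^{k+1}-x^k\rangle+C\|\hat e^k\|^2.
\]
Sum over $K-1\le k<2K-1$. On $\mathcal A$ the first three terms on the right have a bounded sum, by telescoping and Abel summation. There are $\mathcal O(\sqrt K)$ kicks in this range. Thus
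\[
\sum_{k=K-1}^{2K-2}\big(d_k^2+\|\hat e^k\|^2\big)\le C(\sqrt K+K\eta_K^4)\le CK\eta_K^4.
\]
By \eqref{sub}, for large $K$ at least half of these indices satisfy $\|w^k-\eta_kv/h\|\le C\eta_K^2\le\eta_k^{3/2}$. For them, $\|x^{k+1}-z\|\le R(\eta_k)\le r_{k+1}^2$. So almost surely on $\mathcal A$, at least half of the indices in $[K,2K)$ are good for all large $K$.

\emph{Step 3: infinitely many kicks succeed.} The function $r\mapsto-\min\{F(y):\|y-z\|\le r^2\}$ is positive and semi-algebraic. Hence there are $p\ge2$ and deterministic points $y^k$ with $\|y^k-z\|\le r_k^2$ and $F(y^k)\le-r_k^p$ for large $k$. Call $k$ a \emph{success} if it is good, $\chi_k=1$, and
\[
\big\|r_ku^k-\big(S(y^k)-S(x^k)\big)\big\|\le r_k^p.
\]
For large good $k$ we have $\|S(y^k)-S(x^k)\|\le Cr_k^2\le r_k/2$ and $r_k^p\le r_k/2$. The conditional probability of a success given $\mathcal F_k$ is then $r_k^{(p-1)N}/k$. By Step 2, these probabilities add up to at least $c(\log j)^{-(p-1)N}$ over $[2^j,2^{j+1})$, so their sum diverges. By the conditional Borel--Cantelli lemma, almost surely on $\mathcal A$ there are infinitely many successes.

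At a late success, $x^{k+1}\in\prox_{hg}(S(y^k)+e)$ with $\|e\|\le r_k^p+C\eta_k\le2r_k^p$. Applying \eqref{desc} from the point $y^k$ gives
\[
F(x^{k+1})\le-r_k^p+Cr_k^{2p}\le-r_k^p/2.
\]

\emph{Step 4: a late success is impossible on $\mathcal A$.} After a late success at $k$, the steps $i\in(k,k+\sqrt k]$ contain no kick, so $\|e^i\|\le C\eta_k$. This is smaller than any fixed power of $r_k$. Suppose that $F(x^i)\le-r_k^p/2$. Then \eqref{desc} gives $F(x^{i+1})\le-r_k^p/4$. Lemma~\ref{KL} applies because $F(x^i)\to0$, and with \eqref{rel} it gives $d_i\ge cr_k^{p\theta}$. Using \eqref{desc} again,
\[
F(x^{i+1})\le F(x^i)-cr_k^{2p\theta}.
\]
By induction, $F$ drops by at least $c\lfloor\sqrt k\rfloor r_k^{2p\theta}$ during these steps. This quantity tends to infinity, which contradicts $F(x^i)\to0$. Hence $\mathbb P(\mathcal A)=0$.
\end{proof}

\begin{remark}
No fixed deterministic noise $e^k\to0$ has this property for all starting points. For $f=-\frac12\|x\|^2$ and $g=0$, the sequence $x^k=-\sum_{i\ge k}(1+h)^{k-i-1}e^i$ satisfies \eqref{pg} and converges to the maximizer.
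\end{remark}

\section{Conclusion}
Beyond the summable range, convergence of bounded inexact iterates is governed by the direction of the accumulated noise. A generic direction is enough for every semi-algebraic problem, and for independent noise of generic mean the exact decay condition is $\eta_k=o(1/\log k)$. Adding rare kicks makes the limit of the proximal gradient algorithm a local minimizer.

These results are asymptotic. We obtain no rate in Theorem~\ref{main} and no useful complexity bound in Theorem~\ref{locmin}. For noise of mean zero, Theorem~\ref{slow} shows only that the iterates are at rest on the time scale $t_k$. It remains open how fast the ratio of the mean to the fluctuations may tend to zero before convergence is lost.

\end{document}
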